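# The Extended Motzkin-Straus Theorem via a Single Maximal Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

For a simple graph with adjacency matrix $\boldsymbol{A}$ and clique number $\omega$, and for $\lambda\in[0,1]$, the maximum of $\boldsymbol{x}^\mathsf{T}(\boldsymbol{A}+\lambda\boldsymbol{I})\boldsymbol{x}$ over the probability simplex is $1+(\lambda-1)/\omega$. Lu, Sidiropoulos, and Konar used this extension of the Motzkin-Straus theorem to analyze a relaxation of the Densest $k$-Subgraph (DkS) problem. The standard argument has two stages: it shifts all the mass onto a clique, and then optimizes over that clique by the Cauchy-Schwarz inequality. We give a self-contained proof that needs neither stage. It tests an arbitrary maximizer against one maximal clique in its support, using one neighbor count and one derivative. The classical theorem is obtained as the case $\lambda=0$.

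## Introduction

The DkS problem asks for $k$ vertices of a graph that span as many edges as possible (Feige, Peleg, and Kortsarz 2001). Since it is NP-hard, it is often replaced by a continuous problem, and one wants to know whether this changes the optimal value.

Lu, Sidiropoulos, and Konar (2025) studied the relaxation that adds $\lambda$ to the diagonal of the adjacency matrix and replaces the feasible set by its convex hull. For $\lambda\in[0,1]$ and $k$ at most the clique number, they determined exactly when it is tight. Their analysis rests on an extension of the theorem of Motzkin and Straus (1965), stated as Theorem 2 both there and here. This paper gives a simpler proof of that theorem.

**Related Work:** The diagonally loaded program on the simplex was studied earlier by Bomze (1997) for $\lambda=1/2$, and by Bomze et al. (2002) with a variable parameter. The shortest earlier route to its value that we know adapts the mass-shifting argument of Motzkin and Straus. Its two stages still appear in recent treatments such as (Miri, Emami, and Wang 2026, Theorem 3.1). We take this argument as our baseline. The proof in (Lu, Sidiropoulos, and Konar 2025) is deferred to a preprint that has since been rewritten, and we have not seen the original appendix. The rewritten version (Lu, Sidiropoulos, and Konar 2026) extends a lemma of Barman (2018) to show tightness for every $k$ when $\lambda\geq1$. That is a separate result, which we neither use nor reprove.

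Both of our ingredients are classical. The observation that no vertex is adjacent to all of a maximal clique drives the original proof of Turán's theorem (Turán 1941). The first-order condition on the simplex is standard; see (Beretta, Torcinovich, and Pelillo 2023, Proposition 2).

The closest work is (Pandit and Kulkarni 2016, Lemma 5). It concerns vectors $\boldsymbol{x}\geq\boldsymbol{0}$ with $(\boldsymbol{A}+\boldsymbol{I})\boldsymbol{x}\geq\boldsymbol{1}$ and equality on the support. If the support contains a maximal independent set, then $\sum_i x_i$ is at most the size of that set. Up to complementation, scaling, and restriction to the support, this is the $\lambda=0$ case of our averaging step. Those authors use it to study a complementarity problem and quote the Motzkin-Straus theorem as background. What we add is that this count proves the theorem itself, for all $\lambda\in[0,1]$ at once. We have not seen this proof in print, although so short an argument may be folklore.

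**Contributions:**

• We prove Theorem 2 for every graph and every $\lambda\in[0,1]$, without assuming the classical theorem. The proof has no mass shifting, no induction or minimal-support choice, and no Cauchy-Schwarz or other convexity inequality.

• We deduce the tightness statements of (Lu, Sidiropoulos, and Konar 2025), which concern $\lambda\in[0,1]$ and $k\leq\omega$.

• We show that a short induction can replace the maximizer and the derivative, giving a purely algebraic version of the proof.

**Notation:** Vectors and matrices are set in bold, and $[n]:=\{1,\dots,n\}$. We write $\boldsymbol{I}$ for the identity matrix, $\boldsymbol{1}$ for the all-ones vector, and $\boldsymbol{1}_K$ for the indicator vector of $K\subseteq[n]$. The support of $\boldsymbol{x}$ is $\{i\mid x_i\neq0\}$. A clique $K\subseteq S$ is *maximal in* $S$ if no vertex of $S\setminus K$ is adjacent to every vertex of $K$. Every nonempty $S$ contains such a clique, and that clique is nonempty.

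## Problem Formulation

Throughout, $\mathcal{G}$ is a simple undirected graph on $[n]$, where $n\geq1$, with $0/1$ adjacency matrix $\boldsymbol{A}$ and clique number $\omega$. Put

$$\boldsymbol{M}:=\boldsymbol{A}+\lambda\boldsymbol{I},\qquad g(\boldsymbol{x}):=\boldsymbol{x}^\mathsf{T}\boldsymbol{M}\boldsymbol{x}. \tag{1}$$

For $k\in[n]$, the diagonally loaded DkS problem is

$$\max_{\boldsymbol{x}\in\mathcal{B}_k^n}g(\boldsymbol{x}),\qquad \mathcal{B}_k^n:=\{\boldsymbol{x}\in\{0,1\}^n\mid\boldsymbol{1}^\mathsf{T}\boldsymbol{x}=k\}. \tag{2}$$

Its objective is twice the number of edges spanned by the selected vertices, plus the constant $\lambda k$. Its relaxation is

$$\max_{\boldsymbol{x}\in\mathcal{C}_k^n}g(\boldsymbol{x}),\qquad \mathcal{C}_k^n:=\{\boldsymbol{x}\in[0,1]^n\mid\boldsymbol{1}^\mathsf{T}\boldsymbol{x}=k\}. \tag{3}$$

The relaxation is *tight* if (2) and (3) have the same value. Both are controlled by the maximum of $g$ over the simplex $\Delta_n:=\{\boldsymbol{x}\geq\boldsymbol{0}\mid\boldsymbol{1}^\mathsf{T}\boldsymbol{x}=1\}$.

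**Theorem 1** (Motzkin and Straus 1965)**.** *The maximum of $\boldsymbol{x}^\mathsf{T}\boldsymbol{A}\boldsymbol{x}$ over $\Delta_n$ is $1-1/\omega$.*

Theorem 1 is the case $\lambda=0$ of the next statement, which we prove from scratch.

**Theorem 2** (Extended Motzkin-Straus Theorem; Lu, Sidiropoulos, and Konar 2025)**.** *For every $\lambda\in[0,1]$,*

$$g^*:=\max_{\boldsymbol{x}\in\Delta_n}g(\boldsymbol{x})=1+\frac{\lambda-1}{\omega}. \tag{4}$$

## Proposed Approach

At a maximizer, one copy of $\boldsymbol{x}$ in $\boldsymbol{x}^\mathsf{T}\boldsymbol{M}\boldsymbol{x}$ can be replaced by any probability vector supported within the support of $\boldsymbol{x}$. We choose the uniform vector on a maximal clique.

*Proof of Theorem 2.* Let $\boldsymbol{x}$ maximize $g$ on the compact set $\Delta_n$, and let $S$ be its support. Take any clique $K$ maximal in $S$, and put $r:=|K|$ and $\boldsymbol{u}:=\boldsymbol{1}_K/r$.

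Each $i\in S$ has at most $r-1$ neighbors in $K$, by maximality if $i\notin K$ and because there are no loops if $i\in K$. Using first $\lambda\geq0$, and then $\lambda\leq1$ and $r\leq\omega$, we get

$$(\boldsymbol{M}\boldsymbol{u})_i\leq\frac{r-1+\lambda}{r}\leq1+\frac{\lambda-1}{\omega}\qquad\text{for all }i\in S. \tag{5}$$

Since $K\subseteq S$, the point $\boldsymbol{x}+t(\boldsymbol{u}-\boldsymbol{x})$ lies in $\Delta_n$ for all small $t$ of either sign. The derivative of $g$ along this line at $t=0$, namely $2\boldsymbol{x}^\mathsf{T}\boldsymbol{M}(\boldsymbol{u}-\boldsymbol{x})$, is therefore zero. Averaging (5) with the weights $x_i$ now gives

$$g^*=\boldsymbol{x}^\mathsf{T}\boldsymbol{M}\boldsymbol{x}=\boldsymbol{x}^\mathsf{T}\boldsymbol{M}\boldsymbol{u}\leq1+\frac{\lambda-1}{\omega}. \tag{6}$$

The uniform vector on a maximum clique has value $(\omega(\omega-1)+\lambda\omega)/\omega^2$, which attains this bound. □

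**Tightness of the Relaxation:** For completeness, we derive the conclusions that Lu, Sidiropoulos, and Konar (2025) draw from Theorem 2. Fix $\lambda\in[0,1]$. Dividing a point of $\mathcal{C}_k^n$ by $k$ puts it in $\Delta_n$, so

$$\max_{\boldsymbol{x}\in\mathcal{B}_k^n}g(\boldsymbol{x})\leq\max_{\boldsymbol{x}\in\mathcal{C}_k^n}g(\boldsymbol{x})\leq k^2\left(1+\frac{\lambda-1}{\omega}\right). \tag{7}$$

Let $W$ be a maximum clique. If $k\leq\omega$, then $(k/\omega)\boldsymbol{1}_W$ lies in $\mathcal{C}_k^n$ and attains the right side of (7). Any $k$ vertices of $W$ solve (2), with value $k(k-1+\lambda)$. Hence

$$\max_{\boldsymbol{x}\in\mathcal{C}_k^n}g(\boldsymbol{x})-\max_{\boldsymbol{x}\in\mathcal{B}_k^n}g(\boldsymbol{x})=k(1-\lambda)\left(1-\frac{k}{\omega}\right)\qquad\text{for }k\leq\omega. \tag{8}$$

There are three cases.

• For $k<\omega$, the gap (8) vanishes exactly when $\lambda=1$.

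• For $k=\omega$, it vanishes for every $\lambda\in[0,1]$.

• For $k>\omega$, enlarging $W$ to $k$ vertices shows that both optimal values lie between $\omega(\omega-1)+\lambda k$ and the right side of (7). These bounds do not decide tightness.

In particular, $\lambda=1$ gives a tight relaxation for every graph and every $k\leq\omega$.

**An Algebraic Version:** Inequality (5) depends only on $S$ and $K$, and not on optimality. The analytic step can therefore be replaced by a weighted form of Turán's device of deleting a clique.

Put $\boldsymbol{Q}:=\left(1+\frac{\lambda-1}{\omega}\right)\boldsymbol{1}\boldsymbol{1}^\mathsf{T}-\boldsymbol{M}$. We show that $\boldsymbol{x}^\mathsf{T}\boldsymbol{Q}\boldsymbol{x}\geq0$ for all $\boldsymbol{x}\geq\boldsymbol{0}$, which on $\Delta_n$ is the upper bound in (4). We use induction on the size of the support $S$, the case $\boldsymbol{x}=\boldsymbol{0}$ being trivial.

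Choose $K$, $r$, and $\boldsymbol{u}$ as before, so that $\boldsymbol{Q}\boldsymbol{u}$ is nonnegative on $S$ by (5). For $t:=r\min_{i\in K}x_i$, the vector $\boldsymbol{y}:=\boldsymbol{x}-t\boldsymbol{u}$ is nonnegative and its support is a proper subset of $S$. By the symmetry of $\boldsymbol{Q}$ and the induction hypothesis,

$$\boldsymbol{x}^\mathsf{T}\boldsymbol{Q}\boldsymbol{x}=\boldsymbol{y}^\mathsf{T}\boldsymbol{Q}\boldsymbol{y}+t(\boldsymbol{x}+\boldsymbol{y})^\mathsf{T}\boldsymbol{Q}\boldsymbol{u}\geq0. \tag{9}$$

## Comparison with Existing Proofs

The earlier arguments are already short, so the saving lies mainly in the number of steps and tools.

• **Mass Shifting:** The textbook argument (Motzkin and Straus 1965; Aigner 1995) adapts to $g$ as follows. Among all maximizers, choose one of smallest support. If two vertices of the support are nonadjacent, check that $g$ is convex along transfers of mass between them. One of them can then be emptied without loss, which is a contradiction. The support is thus a clique, where $g(\boldsymbol{x})=1-(1-\lambda)\|\boldsymbol{x}\|_2^2$. This leaves a second optimization problem, which Cauchy-Schwarz solves.

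• **Reduction to Theorem 1:** One can write $g(\boldsymbol{x})=(1-\lambda)\boldsymbol{x}^\mathsf{T}\boldsymbol{A}\boldsymbol{x}+\lambda\boldsymbol{x}^\mathsf{T}(\boldsymbol{A}+\boldsymbol{I})\boldsymbol{x}$ and bound the two quadratic forms on $\Delta_n$ by $1-1/\omega$ and $1$. This leaves all the work inside Theorem 1, whereas the proof above is no longer for general $\lambda$ than for $\lambda=0$.

• **Other Proofs of Turán's Theorem:** Several of these have weighted forms that yield Theorem 1. Erdős's maximum-degree argument needs induction on $\omega$ and a quadratic maximization, and the random-ordering proof of the Caro-Wei bound must be followed by Cauchy-Schwarz (see Aigner 1995 for both). The approach of Chao and Yu (2024) needs sequences of random vertices together with entropy or Jensen's inequality.

Each of these routes, written in full, combines a combinatorial reduction with a nonlinear inequality that produces the constant. In our proof the constant is read directly from the neighbor count (5), and the rest is the average (6). We never show that any maximizer is supported on a clique, and we need no separate argument that uniform weights are best on a clique.

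## Conclusion

The extended Motzkin-Straus theorem, for every graph and every $\lambda\in[0,1]$, follows from the first-order condition in one direction: from a maximizer toward the uniform vector on a maximal clique in its support. The classical theorem is the case $\lambda=0$, and the exact gap of the loaded DkS relaxation for $\lambda\in[0,1]$ and $k\leq\omega$ follows by scaling.
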